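# Factorial lower bounds for ideal formulations of grid triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kis and Horváth proposed an ideal MIP formulation with $O(d\log n+2^d d!)$ auxiliary variables for piecewise linear functions on a triangulated $d$-dimensional grid with $n$ points. We show that the factorial cannot be removed from the total size. For $d\ge3$ and $S\ge d^4$, some grid triangulation of $[0,S]^d$ has the following property: every ideal binary formulation of its combinatorial disjunctive constraint has size at least $\log n+2^{-d}d!-O(d)$. The size counts the variables and inequalities added to the simplex of grid point weights, and the bound allows continuous auxiliary variables and arbitrary real coefficients. Conversely, every grid triangulation has an ideal, non-extended formulation with $\log n+O(d^2\log d)$ binary variables and $2\log n+3^d d!\,d^{O(1)}$ inequalities. If ideality is not required, then the worst-case term $d!$ is replaced by $\sqrt{d!}$, up to factors $2^{O(d)}$.

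**Keywords** Disjunctive programming · Ideal formulations · Piecewise linear functions · Lower bounds

**Mathematics Subject Classification** 90C11 · 52B20

## 1 Introduction

Disjunctive programming, which goes back to Balas [2], deals with optimization over unions of polyhedra. In an important special case, the polyhedra are faces of a simplex. Let $W$ be a set of $n\ge2$ elements, and $\Delta^W:=\{x\in\mathbb R^W_{\ge0}:\sum_w x_w=1\}$. A *complex* on $W$ is a family $K$ of subsets of $W$, called *faces*, which contains all singletons and is closed under taking subsets. Its *combinatorial disjunctive constraint* [7] is

$$x\in\Delta^W,\qquad \operatorname{supp}(x)\in K. \tag{1}$$

A *formulation of range $R$* for $K$, where $R\ge1$ is an integer, is a system

$$x\in\Delta^W,\qquad Ax+By+Cz\le b,\qquad z\in\{0,\dots,R\}^p \tag{2}$$

with real coefficients, which is solvable in $(y,z)$ exactly when $x$ satisfies (1). It is *binary* if $R=1$, and *non-extended* if there are no $y$ variables. It is *ideal* if its LP relaxation, in which $z\in[0,R]^p$, has extreme points and $z$ is integral in each of them. Its *size* is the number of rows of $A$ plus the number of $y$ and $z$ variables. An inequality is *linking* if its row in $A$ is nonzero. An equation counts as two inequalities.

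The principal example comes from piecewise linear functions. A *grid triangulation* is a face-to-face triangulation of $[0,S]^d$ with vertex set $W=\{0,\dots,S\}^d$, in which every simplex lies in a unit cube of the grid. We identify it with its complex $K$, so $n=(S+1)^d$. If $f$ is affine on each simplex, then its graph consists of the points $\sum_w x_w(w,f(w))$ with $x$ satisfying (1).

For $d\le2$, all grid triangulations have ideal formulations of size $O(\log n)$ [7, 8, 19]. For general $d$, Kis and Horváth [11, Sect. 5.8] used their network technique to derive a formulation with $O(d\log n+2^d d!)$ auxiliary variables. They noted that, for $d\ge3$, they knew of no ideal formulation with logarithmically many variables and inequalities. For fixed $d$, a small change to their construction gives one, with an additive term doubly exponential in $d$ (see Remark 1). The substantial question is therefore the dependence on $d$. A simplex can be specified by $\log n+O(d\log d)$ bits, so one might hope for a size polynomial in $d$ and $\log n$.

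*Main results of the paper.* We show that this is impossible with binary variables, and we determine the dependence on $d$ up to a factor $2^{O(d)}$. For $d\ge3$ and $S\ge d^4$, the minimum size of a binary formulation for the worst grid triangulation of $[0,S]^d$ satisfies the following bounds (Theorems 3–5).

| Formulations | Lower bound | Upper bound |
|---|---|---|
| ideal | $\log n+2^{-d}d!-O(d)$ | $3\log n+3^d d!\,d^{O(1)}$ |
| arbitrary | $\Omega\big(\log n+\sqrt{2^{-d}d!}\big)$ | $O\big(\log n+\sqrt{12^d d!}\big)$ |

In particular, for $S=d^4$ the worst-case size is $(d!)^{1+o(1)}$ with ideality, and $(d!)^{1/2+o(1)}$ without it.

The lower bound for ideal formulations covers extended ones, and for range $R$ its main term is divided only by $\log(R+1)$. Among formulations of size at most $n^{1/3}$, it holds for the number of linking inequalities alone. The upper bound in the first row is attained by a non-extended formulation with $\log n+O(d^2\log d)$ binary variables. Hence the factorial of [11] can be removed from the number of variables, but it then appears in the number of inequalities.

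The lower bound rests on a structural property. Outside a small exceptional set, an ideal binary formulation with $r$ linking inequalities can store only $r+1$ bits about each element of $W$, however large its coefficients are. On the other hand, grid triangulations can encode $2^{-d}d!$ independent bits per grid point.

Section 2 discusses related work, and Sect. 3 establishes the structural property. Section 4 contains two general theorems, which we apply to grid triangulations in Sect. 5. Section 6 lists what remains open.

### 1.1 Terminology

Logarithms are to base 2, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $[m]=\{1,\dots,m\}$, and $\epsilon^w$ for the unit vector of $w\in W$. For nonempty $F\subseteq W$, let $x^F:=|F|^{-1}\sum_{w\in F}\epsilon^w$. The *support function* of a polytope $Z$ is $c\mapsto\max_{z\in Z}c\cdot z$. It determines $Z$, and it is additive under Minkowski sums.

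A complex has *load* at most $L$ if, for each $w\in W$, the cardinalities of the maximal faces containing $w$ sum to at most $L$. A full-dimensional lattice simplex has volume at least $1/d!$. Thus a grid triangulation has at most $d!$ maximal simplices in each unit cube, and its load is at most $2^d(d+1)!$.

## 2 Previous work

Vielma and Nemhauser [19] obtained logarithmic ideal formulations for SOS2 constraints from Gray codes, and extended them to the highly symmetric Union Jack triangulation. Huchette and Vielma [7, 8] treated all planar grid triangulations by stencils of period three. They also showed how to combine ideal formulations of several combinatorial disjunctions. The disaggregated logarithmic model [18] applies to any triangulation, but it has continuous variables for every simplex. Dobrovoczki and Kis [6] model arbitrary triangulations by coloring their simplices, and the resulting formulations need not be ideal. Qu and Lee [15] study the facets of the Cayley embedding of Stanley's triangulation.

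To our knowledge, the only earlier lower bound valid for all ideal formulations of a grid triangulation is the logarithm of the number of simplices, which is $\log n+O(d\log d)$. It follows from the midpoint argument, see [7, 12]. Vielma [17] proved sharp bounds for embedding formulations of SOS2 constraints. Conforti et al. [4] bounded the number of additional variables needed to describe the convex hull of two general polytopes compactly.

Rothvoß [16] proved lower bounds for extended formulations of 0/1 polytopes by counting. We count as well, using sign patterns of polynomials [13, 20] to handle real coefficients. Counting coefficients gives only the square root bound of Theorem 5, and the factorial bound needs the structure found in Sect. 3.

Our triangulations use a flip in a product of two simplices which leaves the boundary unchanged. A flip on the same circuit appears in Ceballos et al. [3]. Vertex labels were used to triangulate products consistently by Orden and Santos [14], and by Joswig and Witte [10]. Finally, the inequalities of Theorem 2 are lifted versions of those that cut vertices and edges off a cube, see Jeroslow [9] and Angulo et al. [1].

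## 3 Preliminaries

Fix an ideal formulation (2) for a complex $K$, and suppose that it has at most $r$ linking inequalities. For $x\in\Delta^W$ let

$$Z(x):=\{z\in[0,R]^p: Ax+By+Cz\le b\text{ for some }y\},\qquad Z_w:=Z(\epsilon^w).$$

Each $Z_w$ is nonempty, and hence so is each $Z(x)$, by convexity. The vector $x$ satisfies (1) if and only if $Z(x)$ contains an integer point.

**Observation 1** *The set $Q':=\{(x,z):x\in\Delta^W,\ z\in Z(x)\}$ is the convex hull of finitely many points $(x,z)$ with $z$ integral and $\operatorname{supp}(x)\in K$. Every $Z_w$ has its vertices in $\{0,\dots,R\}^p$.*

Indeed, the LP relaxation is the sum of the convex hull of its extreme points and its recession cone, and $x$ and $z$ vanish on this cone. The second assertion holds because $\{\epsilon^w\}\times Z_w$ is a face of $Q'$.

For $c\in\mathbb R^p$ let $h_c(x):=\max\{c\cdot z:z\in Z(x)\}$, and extend $h_c$ to $\mathbb R^W_{\ge0}$ by positive homogeneity. Let $\hat A$ consist of the nonzero rows of $A$ and a row of ones. Then $\hat A$ has at most $r+1$ rows, and $h_c(x)$ depends on $x$ only through $\hat Ax$.

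A vertex of $Q'$ may have a fractional $x$ part, so $h_c$ need not be linear. We show that it becomes linear once a few coordinates are set to zero.

**Proposition 1** *Let $x,x'\ge0$, and suppose that no face of $K$ meets both $\operatorname{supp}(x)$ and $\operatorname{supp}(x')$. Then $h_c(x+x')=h_c(x)+h_c(x')$.*

*Proof* We may assume that $x,x'\ne0$ and $x+x'\in\Delta^W$. The inequality $\ge$ follows from the convexity of $Q'$.

For the converse, let $z\in Z(x+x')$. Write $(x+x',z)=\sum_i\mu_i(x^i,z^i)$ as a convex combination, with all $\mu_i>0$, of points as in Observation 1. The supports of $x$ and $x'$ are disjoint. Each $\operatorname{supp}(x^i)$ is a face contained in their union, so it is contained in exactly one of them. Grouping the terms accordingly gives two sums $(x,\bar z)$ and $(x',\bar z')$, each a positive multiple of a point of $Q'$. Hence $c\cdot z=c\cdot\bar z+c\cdot\bar z'\le h_c(x)+h_c(x')$. □

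**Proposition 2** *There is a set $I\subseteq W$ with $|I|\le r+1$ such that, if $E$ denotes the union of the faces meeting $I$, then*

*(i) for $v\notin E$, the support function of $Z_v$ is a linear combination of those of the $Z_w$, $w\in I$, and*

*(ii) $Z(x)=\sum_v x_vZ_v$ for every $x\in\Delta^W$ whose support avoids $E$.*

*Proof* Choose $I$ inclusionwise maximal subject to two conditions: no face contains two elements of $I$, and the columns $\hat A\epsilon^w$, $w\in I$, are linearly independent. Then $|I|\le r+1$. Adding an element $v\notin E$ to $I$ preserves the first condition, so it violates the second. Thus $\hat A\epsilon^v=\sum_{w\in I}\mu_{vw}\hat A\epsilon^w$ for some real numbers $\mu_{vw}$.

Suppose the support of $x\in\Delta^W$ avoids $E$. Let $\nu_w:=\sum_{v\notin E} x_v\mu_{vw}$ for $w\in I$, and $\nu_w:=0$ otherwise. Split $\nu=\nu^+-\nu^-$ into its positive and negative parts. Then $\hat A(x+\nu^-)=\hat A\nu^+$, whence $h_c(x+\nu^-)=h_c(\nu^+)$. No face meets both $I$ and $\operatorname{supp}(x)$, and no face contains two elements of $I$. Applying Proposition 1 repeatedly on both sides, we get

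$$h_c(x)+\sum_{w\in I}\nu^-_wh_c(\epsilon^w)=\sum_{w\in I}\nu^+_wh_c(\epsilon^w).$$

Therefore, for all $c$,

$$h_c(x)=\sum_{v\notin E}x_v\sum_{w\in I}\mu_{vw}h_c(\epsilon^w).$$

The choice $x=\epsilon^v$ gives (i). Substituting it back gives $h_c(x)=\sum_vx_vh_c(\epsilon^v)$, which is (ii). □

Integrality leaves only few possibilities for the polytopes in part (i).

**Proposition 3** *A linear space $H$ of functions on $\mathbb R^p$ with $\dim H\le g$ contains the support functions of at most $(R+1)^g$ polytopes with vertices in $\{0,\dots,R\}^p$.*

*Proof* Let $\mathcal Z$ be the finite set of these polytopes. We may assume that their support functions span $H$. Call $c$ *generic* if it has a unique maximizer on every member of $\mathcal Z$. At a generic $c$, the support function of $Z\in\mathcal Z$ is differentiable, and its gradient is the maximizing vertex. Hence $f\mapsto\partial_jf(c)$ is a linear functional on $H$, with values in $\{0,\dots,R\}$ on the support functions of $\mathcal Z$.

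Suppose all these functionals vanish on some $f\in H$. Then $f(c)=c\cdot\nabla f(c)=0$ for all generic $c$. Generic vectors are dense and $f$ is continuous, so $f=0$. Thus the functionals span the dual of $H$, and at most $g$ of them form a basis of it. A member of $\mathcal Z$ is determined by its values on this basis. □

We also need the following form of Warren's theorem [20], see [13, Theorem 6.2.1]. If $\ell\ge2$, then $M$ real polynomials of degree at most $D$ in $\ell$ variables attain at most $(50DM)^\ell$ sign vectors in $\{-,0,+\}^M$.

**Proposition 4** *Consider $N$ systems of linear inequalities, each with at most $s$ rows and at most $s$ unknowns, whose coefficients and right-hand sides are linear functions of $\theta\in\mathbb R^\ell$. As $\theta$ varies, the set of indices of the feasible systems takes at most $2^{O(\ell(s+\log N))}$ values.*

*Proof* We claim that the feasibility of $By\le\beta$ is determined by the signs of the minors of $[B\mid\beta]$. By Farkas' lemma, the system is infeasible if and only if an extreme ray $\lambda$ of $\{\lambda\ge0:\lambda B=0\}$ has $\lambda\beta<0$. The support $J$ of an extreme ray is a minimal dependent set of rows of $B$, and these sets are determined by which minors vanish.

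Given such a set $J$, choose $|J|-1$ columns on which these rows have rank $|J|-1$, and append $\beta$ to get a square matrix. The cofactors of its last column give the linear dependence $\lambda$ of the rows, which is unique up to scaling, and its determinant is $\lambda\beta$. This proves the claim.

There are at most $N2^{2s+1}$ minors in total, each of degree at most $s$ in $\theta$. The statement now follows from Warren's theorem. □

## 4 Main results

Our first theorem bounds the number of complexes with a small ideal formulation.

**Theorem 1** *Let $0\le r\le s$ and $s\ge1$. At most*

$$(R+1)^{(r+1)n+O(s^3)}\cdot n^{O(sL^2)}$$

*complexes on $W$ of load at most $L$ admit an ideal formulation of range $R$ and size at most $s$, with at most $r$ linking inequalities.*

*Proof* For each such complex $K$, fix a formulation, and let $I$ and $E$ be as in Proposition 2. We record

(a) the sets $I$ and $E$, and the maximal faces that meet $E$,

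(b) the number $p$, and the polytopes $Z_w$ for $w\in I$,

(c) the polytopes $Z_v$ for $v\notin E$.

The record determines $K$. A set meeting $E$ is a face if and only if it lies in a maximal face listed in (a). A nonempty set $F$ avoiding $E$ is a face if and only if $Z(x^F)=|F|^{-1}\sum_{v\in F}Z_v$ contains an integer point. It remains to count the records.

We have $|I|\le s+1$ and $|E|\le(s+1)L$. Thus (a) can be written as a list of $O(sL^2)$ elements of $W$ and separators, which leaves $n^{O(sL^2)}$ possibilities.

For (b), fix the dimensions of $B$ and $C$, in at most $(s+1)^3$ ways. By Observation 1, each $Z_w$ is determined by its integer points. Hence (b) is determined by which of the systems

$$By\le b-A\epsilon^w-Cz,\qquad w\in I,\ z\in\{0,\dots,R\}^p,$$

are feasible in $y$. There are at most $(s+1)(R+1)^s$ of them. They depend linearly on the $O(s^2)$ entries of $B$, $C$, $b$ and the columns $A\epsilon^w$, $w\in I$. By Proposition 4, there are $(R+1)^{O(s^3)}$ possibilities for (b).

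Given (a) and (b), Propositions 2(i) and 3 leave at most $(R+1)^{r+1}$ possibilities for each of the at most $n$ polytopes in (c). □

Now we turn to the construction of ideal formulations. Given nonempty sets $Y_w\subseteq\{0,1\}^p$ for $w\in W$, consider their Cayley embedding

$$Q(Y):=\operatorname{conv}\Big(\bigcup_{w\in W}\{\epsilon^w\}\times Y_w\Big)=\Big\{(x,z):x\in\Delta^W,\ z\in\sum_wx_w\operatorname{conv}(Y_w)\Big\}.$$

**Observation 2** *The polytope $Q(Y)$ has 0/1 vertices. For $x\in\Delta^W$ and binary $z$, we have $(x,z)\in Q(Y)$ if and only if $z\in Y_w$ for all $w\in\operatorname{supp}(x)$. If $Y_w=Y'_w\times Y''_w$ for all $w$, then $Q(Y)$ is described by the descriptions of $Q(Y')$ and $Q(Y'')$ together, with common $x$ variables.*

The second assertion holds because $z$ is a vertex of the cube. The third, which is a case of the combination principle of [8], holds because Minkowski sums commute with Cartesian products.

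We need a rich class of sets for which $Q(Y)$ has few facets. Two vectors in $\{0,1\}^p$ are *neighbors* if their Hamming distance is one.

**Definition 1** Let $p\ge3$. A set $Y\subseteq\{0,1\}^p$ is *dense* if every $u\in\{0,1\}^p\setminus Y$ satisfies one of the following:

(a) at most one neighbor of $u$ lies outside $Y$;

(b) no neighbor of $u$ lies in $Y$, and all vectors at distance two from $u$ lie in $Y$.

For a face $G$ of $[0,1]^p$, let $\delta_G(z)$ be the $\ell_1$-distance from $z$ to $G$. This is an affine function on the cube. Let $\delta_G(Y):=\min_{z\in Y}\delta_G(z)$.

**Theorem 2** *If every $Y_w$ is dense, then $Q(Y)$ consists of the points $(x,z)\in\Delta^W\times[0,1]^p$ that satisfy the $2^p+p2^{p-1}$ inequalities*

$$\delta_G(z)\ge\sum_{w\in W}\delta_G(Y_w)\,x_w\qquad\text{for all vertices and edges }G\text{ of }[0,1]^p. \tag{3}$$

*Proof* *Necessity:* The inequalities hold at every point $(\epsilon^w,z)$ with $z\in Y_w$.

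*Sufficiency:* Let $(x,z)\in\Delta^W\times[0,1]^p$ satisfy (3). By separation, it is enough to prove $f(z)\ge\sum_wx_w\min_{Y_w}f$ for every affine function $f$. After adding a constant, $f(z)=\sum_ja_j|z_j-u_j|$ on the cube, for some vertex $u$ and some $a\ge0$. Number the coordinates so that $a_1\le a_2\le\dots\le a_p$, and let $G$ be the edge at $u$ in direction 1. Then

$$f(z)=a_1\delta_u(z)+(a_2-a_1)\delta_G(z)+\sum_{j\ge3}(a_j-a_2)|z_j-u_j|. \tag{4}$$

Let $u^1$, $u^2$ and $u^{12}$ arise from $u$ by changing the indicated coordinates.

**Claim** *Each $Y_w$ contains a vector $z^w\in\{u,u^1,u^2,u^{12}\}$ that minimizes both $\delta_u$ and $\delta_G$ over $Y_w$.*

Take the first vector of this list that lies in $Y_w$. If it is $u$, $u^1$ or $u^2$, then $(\delta_u,\delta_G)$ equals $(0,0)$, $(1,0)$ or $(1,1)$, respectively. Both values are minimal, because the preceding vectors are not in $Y_w$. If none of these three lies in $Y_w$, then $u$ satisfies Definition 1(b). So $u^{12}\in Y_w$, and its values $(2,1)$ are again minimal. This proves the claim.

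The last sum in (4) is nonnegative, and it vanishes at every $z^w$. Hence (3) gives

$$f(z)\ge\sum_wx_w\big(a_1\delta_u(Y_w)+(a_2-a_1)\delta_G(Y_w)\big)=\sum_wx_wf(z^w)\ge\sum_wx_w\min_{Y_w}f.\qquad\square$$

## 5 Applications

From now on $d\ge3$, $S\ge1$, $W=\{0,\dots,S\}^d$ and $n=(S+1)^d$.

### 5.1 A large family of grid triangulations

Let $k:=\lfloor d/2\rfloor$ and $l:=\lceil d/2\rceil$. Denote the vertices of the product of simplices $\Delta_k\times\Delta_l$ by $(i,j)$, where $0\le i\le k$ and $0\le j\le l$. Let

$$M:=\{(i,i):0\le i\le k\},\qquad M':=\{(i,(i+1)\bmod(k+1)):0\le i\le k\}.$$

**Proposition 5** *There are triangulations $U^+$ and $U^-$ of $\Delta_k\times\Delta_l$, without new vertices, such that $M$ is a face of $U^-$ but not of $U^+$. They agree on every face of $\Delta_k\times\Delta_l$ that does not contain all of $\{0,\dots,k\}^2$.*

*Proof* Regard the vertices as the edges of a complete bipartite graph. A set of vertices is affinely independent if and only if it contains no cycle [5, Lemma 6.2.8]. Every cycle splits into two matchings, which we call its *halves*.

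Let $\omega$ be a weighting under which the two halves of every cycle have different total weights. Consider the regular subdivision with heights $\omega$. A nonempty set $F$ lies in one of its cells if and only if the uniform distribution on $F$ has minimum weight among all distributions with the same marginals. By the optimality criterion for transportation problems, this means that $F$ does not contain the heavier half of any cycle. Such an $F$ contains no cycle, so the subdivision is a triangulation with exactly these faces.

The set $\Gamma:=M\cup M'$ is a cycle. Give the edges outside $\Gamma$ the distinct weights $2,4,8,\dots$. Give $(0,0)$ the weight $\pm1$, and the other edges of $\Gamma$ the weight $0$. Call the two weightings $\omega^\pm$.

Every cycle other than $\Gamma$ uses edges outside $\Gamma$, and these contribute a nonzero even integer to the difference between its halves. Its heavier half is therefore the same for $\omega^+$ and $\omega^-$, and contains an edge outside $\Gamma$. The heavier half of $\Gamma$ is $M$ for $\omega^+$, and $M'$ for $\omega^-$.

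Thus $\omega^\pm$ define triangulations $U^\pm$, and $M$ is a face of $U^-$ only. A set containing neither $M$ nor $M'$ is a face of both or of neither. Finally, a face of the product that contains $M$ or $M'$ contains $\{0,\dots,k\}^2$. □

**Proposition 6** *For some $t$ with $S^dk!\,l!/2\le t\le S^dk!\,l!$, there are sets $M_1,\dots,M_t\subseteq W$ and a family $\mathcal K$ of $2^t$ grid triangulations with the following property. For each $J\subseteq[t]$, exactly one $K\in\mathcal K$ satisfies $\{i:M_i\in K\}=J$. Every member of $\mathcal K$ has $d!$ maximal simplices in each unit cube.*

*Proof* Take the Freudenthal triangulation of $[0,S]^k$. The vertices of each of its $S^kk!$ maximal simplices are obtained from a grid point by adding the $k$ unit vectors one by one, in some order. Label each grid point by its coordinate sum modulo $k+1$. Every maximal simplex $\sigma$ then carries each label once. Do the same for $[0,S]^l$, modulo $l+1$.

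The products $\sigma\times\tau$ of maximal simplices form a polyhedral subdivision of $[0,S]^d$ which refines the unit cubes. The labels identify each cell with $\Delta_k\times\Delta_l$, consistently on common faces.

Let $\rho(\tau)$ be the face of $\tau$ with labels $0,\dots,k$. It is either $\tau$ or a facet of $\tau$, so at most two simplices $\tau$ give the same face. Hence the number $t$ of distinct pairs $(\sigma,\rho(\tau))$ satisfies the stated bounds. Choose a sign for each pair arbitrarily. Triangulate $\sigma\times\tau$ by $U^+$ or $U^-$, according to the sign of $(\sigma,\rho(\tau))$.

Two cells meet in a face $(\sigma\cap\sigma')\times(\tau\cap\tau')$. If this face carries all the labels in $\{0,\dots,k\}^2$, then $\sigma=\sigma'$ and $\rho(\tau)=\rho(\tau')$, so the two cells have the same sign. Otherwise $U^+$ and $U^-$ agree on it, by Proposition 5. Thus we obtain a grid triangulation.

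Let $M_i$ be the copy of $M$ in the $i$th product $\sigma\times\rho(\tau)$. It is a face exactly when the $i$th sign is negative. Finally, a unit cube contains $k!\,l!$ cells, and every triangulation of $\Delta_k\times\Delta_l$ without new vertices has $\binom dk$ maximal simplices [5, Sect. 6.2]. □

For $d\ge3$ we have $\binom dk\le\frac38 2^d$, and so $k!\,l!/2\ge\frac43 2^{-d}d!$. Taking $S=1$ shows that the $d$-cube has at least $2^{d!/2^d}$ triangulations. For $S\ge d^4$ we have $S^d/n\ge1-d/S\ge3/4$, and therefore

$$t\ge 2^{-d}d!\cdot n. \tag{5}$$

### 5.2 The lower bound for ideal formulations

**Theorem 3** *Let $d\ge3$, $S\ge d^4$ and $R\ge1$. There is a grid triangulation of $[0,S]^d$, with $d!$ maximal simplices in each unit cube, for which every ideal formulation of range $R$ and size at most $n^{1/3}$ has at least*

$$\frac{\log n+2^{-d}d!}{\log(R+1)}-O(d) \tag{6}$$

*linking inequalities. Consequently, (6) is a lower bound on the size of all its ideal formulations of range $R$.*

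*Proof* Let $s:=\lfloor n^{1/3}\rfloor$, and let $\mathcal K$ be the family of Proposition 6. If some member has no ideal formulation of range $R$ and size at most $s$, then the first assertion holds for it. Otherwise, let $r\le s$ be the least number such that every member has such a formulation with at most $r$ linking inequalities. We have to show that $r$ is at least (6).

Permuting $W$ changes neither the load of a complex nor the parameters of its formulations. So Theorem 1 applies to all permuted copies of members of $\mathcal K$.

**Claim** *There are at least $2^t(n-1)!\,3^{-dn}$ distinct permuted copies.*

Each of the $2^tn!$ pairs $(K,\pi)$, where $K\in\mathcal K$ and $\pi$ is a permutation of $W$, gives a copy $K'=\pi^{-1}(K)$. Fix $K'$ and a rooted spanning tree of its graph, which is connected. If $\pi(K')\in\mathcal K$, then $\pi$ maps the ends of each tree edge to grid points at $\ell_\infty$-distance one. There are $n$ choices for the image of the root, and at most $3^d$ for each other vertex once the image of its parent is known. Since $\pi$ determines $K$, at most $n3^{dn}$ pairs give the same copy. This proves the claim.

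The load is at most $L=2^d(d+1)!=O(d^d)=O(n^{1/4})$, because $n\ge d^{4d}$. Hence $sL^2\log n=O(n)$, and also $s^3\le n$. Comparing the claim with Theorem 1 and taking logarithms, we get

$$t+n\log n-O(dn)\le\big(r+O(1)\big)\,n\log(R+1)+O(n).$$

Dividing by $n\log(R+1)$ and using (5) shows that $r$ is at least (6).

For the last assertion, note that $n\ge82^3$, whence $n^{1/3}\ge\log n+n^{1/4}\ge\log n+d!$. So formulations of size greater than $n^{1/3}$ satisfy the bound as well. □

### 5.3 An ideal, non-extended formulation

Let $K$ be any grid triangulation. As in [8, 11], we first select a unit cube, and then a simplex.

For the first step we use the Gray code formulation of [19]. Let $g_1,\dots,g_S\in\{0,1\}^{\lceil\log S\rceil}$ be distinct vectors such that consecutive ones are neighbors, and put $g_0:=g_1$ and $g_{S+1}:=g_S$. For each axis $j\in[d]$ let

$$X^j_w:=\{g_{w_j},\,g_{w_j+1}\}.$$

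For $i\in[S]$ we have $g_i\in X^j_w$ if and only if $w_j\in\{i-1,i\}$. Each $\operatorname{conv}(X^j_w)$ is an axis-parallel box, so $\sum_wx_w\operatorname{conv}(X^j_w)$ is a box whose bounds are linear in $x$. By Observation 2, the polytopes $Q(X^j)$ together express that $\operatorname{supp}(x)$ lies in a unit cube. They use $d\lceil\log S\rceil\le\log n+d$ binary variables, and twice as many inequalities.

For the second step, number the maximal simplices within each unit cube by distinct elements of $[d!]$. The *color* of a simplex is its number together with the lowest corner of its cube, taken modulo 3. There are $m:=3^dd!$ colors. Let $T_i$ be the set of all vertices of the simplices of color $i$.

**Observation 3** *A set $F\subseteq W$ is a face of $K$ if and only if it lies in a unit cube and in some $T_i$.*

Indeed, distinct simplices of the same color are at $\ell_\infty$-distance at least two, so a unit cube meets at most one of them.

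**Remark 1** In [11] the corners are taken modulo 2, which is not enough for Observation 3. For instance, triangulate a planar grid by the diagonals of direction $(1,1)$. Both triangles of $[0,1]^2$ contain $(1,1)$, and both triangles of $[2,3]\times[0,1]$ contain $(2,0)$. Modulo 2, these two points lie in a common $T_i$ and in a common square, yet they do not form an edge.

With residues modulo 3, the network formulation of [11] for the sets $T_i$ can be used. By the max-flow min-cut theorem, it needs only the inequalities $\sum_{i\in J}\lambda_i\le\sum_{w\in\bigcup_{i\in J}T_i}x_w$ for $J\subseteq[m]$, where $\lambda\in\Delta^{[m]}$. This gives an ideal formulation of size $O(\log n+2^m)$. We now reduce $2^m$ to nearly $m$.

**Theorem 4** *Every grid triangulation of $[0,S]^d$, $d\ge3$, has an ideal, non-extended, binary formulation with $d\lceil\log S\rceil+O(d^2\log d)$ binary variables and $2d\lceil\log S\rceil+O(3^dd!\,d^3\log^2d)$ inequalities.*

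*Proof* Let $p\ge3$ be the least integer with $2^p\ge4pm$. Then $2^p<8pm$ and $p=O(d\log d)$. We use a shortened extended Hamming code. Label the $p$ coordinates by distinct vectors of $\mathbb F_2^{\lceil\log p\rceil}$, and take the binary words of even weight whose labels sum to zero. They form a linear code with at least $2^p/(4p)\ge m$ words, none of weight two. So there are words $c_1,\dots,c_m$ of even weight with pairwise distances at least four.

Let $\mathrm{Even}$ and $\mathrm{Odd}$ be the two parity classes of $\{0,1\}^p$. For $j\in[d]$ and $w\in W$ define

$$Y^j_w:=\begin{cases}\mathrm{Even}\setminus\{c_i:w\notin T_i\}&\text{if }w_j\text{ is even},\\ \mathrm{Odd}\cup\{c_i:w\in T_i\}&\text{if }w_j\text{ is odd}.\end{cases}$$

These sets are dense. To see this, let $u\notin Y^j_w$.

- If $w_j$ is odd, then $u$ has even weight, and all its neighbors lie in $Y^j_w$.
- If $w_j$ is even and $u$ has odd weight, then at most one neighbor of $u$ is among the $c_i$, and all the others lie in $Y^j_w$.
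- If $w_j$ is even and $u$ has even weight, then $u$ is one of the $c_i$, and Definition 1(b) holds.

Assign to $w$ the product of the sets $X^j_w$ and $Y^j_w$ over all $j\in[d]$. By Observation 2 and Theorem 2, the Cayley embedding of these products is a 0/1 polytope with an explicit description. In addition to the cube selection, it uses $dp$ binary variables and $d(2^p+p2^{p-1})=O(dp^2m)$ inequalities, as claimed.

It remains to show that a nonempty subset $F\subseteq W$ of a unit cube is a face if and only if $\bigcap_{w\in F}Y^j_w\ne\emptyset$ for all $j$. If $F$ lies in a simplex of color $i$, then $c_i$ belongs to all these intersections.

Conversely, suppose the intersections are nonempty. Singletons are faces, so let $|F|\ge2$. Two points of $F$ differ by one in some coordinate $j$, so both parities of $w_j$ occur in $F$. Let $z\in\bigcap_{w\in F}Y^j_w$. A point with $w_j$ even shows that $z$ has even weight. The points with $w_j$ odd then show that $z=c_i$ for some $i$, and that they all lie in $T_i$. The points with $w_j$ even lie in $T_i$ too, since their sets contain $c_i$. Hence $F\subseteq T_i$, and $F$ is a face by Observation 3. □

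### 5.4 Formulations that need not be ideal

Without ideality, a single coefficient can store many bits about a grid point. This reduces the factorial to its square root, and no further.

**Theorem 5** *Let $d\ge3$.*

*(i) Every grid triangulation of $[0,S]^d$ has an extended binary formulation of size $O\big(\log n+\sqrt{12^dd!}\big)$.*

*(ii) If $S\ge d^4$, then for some grid triangulation of $[0,S]^d$, every binary formulation has size $\Omega\big(\log n+\sqrt{2^{-d}d!}\big)$.*

*Proof* (i) Let $a$ and $a'$ be positive integers with $aa'\ge m$. Index the colors by pairs $(i,j)\in[a]\times[a']$, with $T_{ij}=\emptyset$ for unused pairs. Let

$$N_{wi}:=\sum_{j:\,w\in T_{ij}}2^{j-1}<2^{a'}.$$

For $q\in\{0,1\}^d$, let $W_q$ be the set of grid points congruent to $q$ modulo 2. To the cube selection of Sect. 5.3 we add binary variables $\alpha_i,\beta_j,\gamma_{qj}$, continuous variables $\xi_q,y_{qj}$, and the following constraints for all $q,i,j$:

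$$\sum_{i'}\alpha_{i'}=\sum_{j'}\beta_{j'}=1,\qquad \xi_q=\sum_{w\in W_q}x_w, \tag{7}$$

$$0\le y_{qj}\le\gamma_{qj},\qquad 0\le\xi_q-y_{qj}\le1-\gamma_{qj}, \tag{8}$$

$$\Big|\sum_{w\in W_q}N_{wi}x_w-\sum_{j'}2^{j'-1}y_{qj'}\Big|\le2^{a'}(1-\alpha_i), \tag{9}$$

$$\xi_q\le1-\beta_j+\gamma_{qj}. \tag{10}$$

For binary $\gamma$, the constraints (8) say that $y_{qj}=\gamma_{qj}\xi_q$.

Consider a feasible solution with $\alpha_i=\beta_j=1$, and let $w\in\operatorname{supp}(x)\cap W_q$. A unit cube contains only one point of $W_q$, so $\xi_q=x_w>0$. By (9), the $\gamma_{qj'}$ are the binary digits of $N_{wi}$. By (10), $\gamma_{qj}=1$, that is, $w\in T_{ij}$. Thus $\operatorname{supp}(x)$ is a face by Observation 3.

Conversely, suppose $\operatorname{supp}(x)$ lies in a simplex of color $(i,j)$. Let $\alpha$ and $\beta$ be the unit vectors with $\alpha_i=\beta_j=1$. If $W_q$ contains a point $w$ of the support, let the $\gamma_{qj'}$ be the digits of $N_{wi}$, and otherwise let them be zero. Define $\xi$ and $y$ by (7) and (8). Then (10) holds, and so does (9) for the index $i$. For the other indices, (9) holds because both sums lie in $[0,2^{a'}]$.

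The size is $O(\log n+2^d(a+a'))$, and the choice $a=a'=\lceil\sqrt m\,\rceil$ proves (i).

(ii) Let $s$ be the least number such that every member of the family $\mathcal K$ has a binary formulation of size at most $s$. For distinct maximal faces $F$ and $F'$, the points $x^F$ and $x^{F'}$ cannot be feasible with the same $z$, since their midpoint violates (1). Hence $2^s\ge S^dd!\ge\max\{n,t\}$, and in particular $s\ge\log n$.

We may assume $s\le n$. Pad the formulations with zero rows and columns, so that each has $s$ rows, $s$ continuous auxiliary variables and $s$ binary variables. Each of them then has $O(sn)$ coefficients. By Proposition 6, a member of $\mathcal K$ is determined by which of the $t2^s\le4^s$ systems

$$By\le b-Ax^{M_i}-Cz,\qquad i\in[t],\ z\in\{0,1\}^s,$$

are feasible. Proposition 4 gives $2^t\le2^{O(s^2n)}$, and (5) yields $s^2=\Omega(2^{-d}d!)$. □

**Remark 2** With $a=1$ and $a'=m$, the formulation in (i) has only $O(\log n+2^d)$ linking inequalities. Its size is $O(\log n+6^dd!)$, which is below $n^{1/3}$ when $S\ge d^4$ and $d$ is large. So the bound on linking inequalities in Theorem 3 also depends on ideality.

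## 6 Final remarks

We have shown that, on grids of side at least $d^4$, the term $2^dd!$ of Kis and Horváth [11] gives the right order for the worst-case size of ideal binary formulations, up to a factor $2^{O(d)}$. Continuous auxiliary variables and large coefficients do not remove it. Giving up ideality replaces it by its square root.

Several questions remain. The exponential factor in front of $d!$ is determined only to lie between $2^{-d}$ and $3^d$. The hard triangulation is found by counting within an explicit family, and it would be interesting to exhibit a specific one. Our lower bounds do not cover integer variables of unrestricted range, nor models of the function that do not use the weights $x_w$. Finally, the constants in Theorem 4 are large, and we make no claim about its computational merit in small dimensions.
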